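\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\inter}{\mathrm{int}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries\sffamily
A short proof of the critical scaling theorem\\[2mm]
for robust positively invariant sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider a strictly stable linear discrete-time system whose state constraint set is a compact convex neighborhood of the origin. Schulze Darup, Schaich, and Cannon showed that one critical scaling of the disturbance set governs the nonemptiness, continuity, and boundary contact of the minimal and maximal robust positively invariant (RPI) sets, as well as the finite determination of the latter. Here, minimal means smallest among the RPI sets containing the origin. We give a short, self-contained proof of all seven statements of their theorem. It rests on taking convex combinations with the maximal RPI set at the critical scaling. The proof applies to every bounded convex disturbance set that contains the origin and acts nontrivially on the state.

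\section{Introduction}

A robust positively invariant (RPI) set certifies that a disturbed system will never violate its constraints, which makes such sets a basic tool of robust control (see, e.g., \cite{Blanchini1999,Kolmanovsky1998}). This note concerns systems
\begin{equation}
\label{eq:system}
x(k+1)=A\,x(k)+E\,d(k)
\end{equation}
subject to
\begin{equation}
\label{eq:constraints}
x(k)\in\X \quad\text{and}\quad d(k)\in\D^\alpha:=\alpha\,\D^\ast \quad\text{for all}\quad k\in\N,
\end{equation}
where the scalar $\alpha$ sets the strength of the disturbances. For strictly stable $A$ and compact convex neighborhoods $\X$ and $\D^\ast$ of the origin, Schulze Darup, Schaich, and Cannon \cite{SchulzeDarup2016} studied the largest scaling $\alpha^\ast$ that admits a nonempty RPI set. Their main result \cite[Thm.~6]{SchulzeDarup2016}, restated below as Thm.~\ref{thm:main}, describes the minimal and maximal RPI sets below, at, and above this critical scaling factor (CSF). All our references to \cite{SchulzeDarup2016} are to the arXiv version of June 2016.

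The proof in \cite{SchulzeDarup2016} is the only proof of the whole theorem that we know of, and it needs several separate tools. Continuity is obtained by an induction along a set recursion, using identities for Pontryagin differences from \cite{Kolmanovsky1998}. Finite determination above $\alpha^\ast$ is based on an outer approximation of the reachable set \cite[Thm.~15]{SchulzeDarup2016}, which in turn needs a reduction to the controllable subspace and a theorem from \cite{Rakovic2005}. The statements about boundaries take four arguments by contradiction.

We replace these tools by compactness and one observation: a convex combination of RPI sets for two scalings is RPI for the same combination of the scalings. Combining the scalings $\alpha$ and $\alpha^\ast$ gives continuity in one line. Combining $0$ and $\alpha^\ast$ shows that, below the CSF, the maximal RPI set contains a uniform neighborhood of the minimal one. Finite determination, nonempty interior, and the absence of contact points can all be read off from that inclusion. Beyond elementary analysis and linear algebra, no outside result is used. The argument also avoids a step in \cite{SchulzeDarup2016} that can fail for asymmetric constraints (see Exmp.~\ref{exmp:asym}).

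The ingredients are known. The description of the two RPI sets by trajectories, the criterion for nonemptiness, and the idea that late constraints become redundant are found in Kolmanovsky and Gilbert \cite{Kolmanovsky1998}; the last goes back to Gilbert and Tan \cite{Gilbert1991}. Nonemptiness and finite determination have since been studied for uncertain system matrices \cite{Dey2024,Wang2026}, and critical scalings for controlled systems \cite{Trodden2025}. The idea of treating the scaling as a further variable appears, for polytopic constraints, in \cite{Schaich2015,SchulzeDarup2016_CDC}. From that viewpoint, the observation above is the usual convexity argument for maximal RPI sets (see, e.g., \cite[Cor.~2]{Wang2026}) applied to the pair $(x,\alpha)$. Our contribution is the reduction of the theorem to this observation.

Section~\ref{sec:prelim} fixes the setting and proves the standard facts that we need. The theorem and its proof are in Sect.~\ref{sec:main}. Two examples follow in Sect.~\ref{sec:examples}, and Sect.~\ref{sec:conclusion} concludes. The appendix, which is not used in the proof, settles a point about the definition of the minimal RPI set.

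\section{Definitions, Assumptions, and Basic Facts}
\label{sec:prelim}

\subsection{Notation}

We write $\N=\{0,1,2,\dots\}$. For sets $\U,\V\subseteq\R^n$, the Minkowski sum is $\U\oplus\V:=\{u+v \mid u\in\U,\,v\in\V\}$, and $x+\U$ stands for $\{x\}\oplus\U$. Scalars and matrices act on sets elementwise. The interior $\inter(\U)$, the closure $\cl(\U)$, and the boundary $\partial\U=\cl(\U)\setminus\inter(\U)$ are taken in $\R^n$. A C-set is a compact convex neighborhood of the origin.

\subsection{Robust positively invariant sets}

In the following definitions we admit every $\alpha\geq0$, since the undisturbed system will be useful.

\begin{defn}
A set $\Pp\subseteq\X$ is RPI for the scaling $\alpha$ if $A\,\Pp\oplus E\,\D^\alpha\subseteq\Pp$. The maximal RPI set $\Pp_{\max}^\alpha$ is the union of all such sets (and is itself RPI).
\end{defn}

\begin{defn}
\label{def:min}
The minimal RPI set $\Pp_{\min}^\alpha$ is the smallest RPI set for the scaling $\alpha$ that contains the origin. If no RPI set contains the origin, then $\Pp_{\min}^\alpha:=\emptyset$.
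\end{defn}

\begin{rem}
\label{rem:def}
Definition~\ref{def:min} yields formula~\eqref{eq:Pmin} below, so $\Pp_{\min}^\alpha$ is exactly the set used in the proofs and examples of \cite{SchulzeDarup2016}. The wording of \cite[Def.~3]{SchulzeDarup2016} differs: it intersects $\Pp_{\max}^\alpha$ with all nonempty RPI sets. The appendix shows that, under the assumptions of \cite{SchulzeDarup2016}, this wording either gives the same sets or makes the theorem false. Nothing is therefore lost by using Def.~\ref{def:min}.
\end{rem}

\subsection{Assumptions on the system and the constraints}

\begin{assum}
\label{assum:sets}
The set $\X\subset\R^n$ is a C-set. The set $\D^\ast\subset\R^m$ is bounded and convex with $0\in\D^\ast$, and $E\in\R^{n\times m}$ satisfies $E\,\D^\ast\neq\{0\}$.
\end{assum}

\begin{assum}
\label{assum:stable}
All eigenvalues of $A\in\R^{n\times n}$ have modulus less than one.
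\end{assum}

We use Assum.~\ref{assum:stable} only through $\sum_{k}\|A^k\|<\infty$. Both assumptions follow from those in \cite{SchulzeDarup2016}, where $\X$ and $\D^\ast$ are C-sets and
\begin{equation}
\label{eq:blocks}
A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad
E=\begin{pmatrix}E_1\\0\end{pmatrix},
\end{equation}
with strictly stable diagonal blocks and a controllable pair $(A_{11},E_1)$ of order $r\geq1$.

\subsection{Standard descriptions of the maximal and minimal sets}

As in \cite{Kolmanovsky1998,SchulzeDarup2016}, let $\Rr_0^\alpha:=\{0\}$, $\Ss_0^\alpha:=\X$, and
\begin{equation}
\label{eq:recursions}
\Rr_{k+1}^\alpha:=A\,\Rr_k^\alpha\oplus E\,\D^\alpha,\qquad
\Ss_{k+1}^\alpha:=\{x\in\X \mid Ax+E\,\D^\alpha\subseteq\Ss_k^\alpha\}.
\end{equation}
We also set $\Rr_\infty^\alpha:=\bigcup_{k\in\N}\Rr_k^\alpha$.

\begin{lem}
\label{lem:basic}
Under Assums.~\ref{assum:sets} and~\ref{assum:stable}, the following holds for all $\alpha\geq0$.
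\begin{enumerate}
\item[(i)] We have $\Rr_\infty^\alpha=\alpha\,\Rr_\infty^1$, where $\Rr_\infty^1$ is bounded and convex and contains $E\,\D^\ast$.
\item[(ii)] We have $\Pp_{\max}^\alpha=\bigcap_{k\in\N}\Ss_k^\alpha$ and
\begin{equation}
\label{eq:Sk}
\Ss_k^\alpha=\{x\in\R^n \mid A^jx+\Rr_j^\alpha\subseteq\X \text{ for } j=0,\dots,k\}.
\end{equation}
These sets are compact and convex (possibly empty) and non-increasing in $\alpha$.
\item[(iii)] We have
\begin{equation}
\label{eq:Pmin}
\Pp_{\min}^\alpha=\begin{cases}\Rr_\infty^\alpha&\text{if }\Rr_\infty^\alpha\subseteq\X,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The sets $\Rr_k^\alpha=\alpha\bigoplus_{j<k}A^jE\,\D^\ast$ are convex and, since $0\in\D^\ast$, grow with $k$ and $\alpha$. They are bounded uniformly in $k$ because $\sum_j\|A^j\|<\infty$. This gives (i).

The states reachable from $x$ in $j$ steps form the set $A^jx+\Rr_j^\alpha$. So \eqref{eq:recursions} and \eqref{eq:Sk} both describe $\Ss_k^\alpha$ as the set of states whose trajectories all stay in $\X$ up to time $k$. The states whose trajectories all stay in $\X$ forever form an RPI set containing every other one. The remaining claims in (ii) follow from \eqref{eq:Sk}, which is an intersection of affine preimages of $\X$, one of them being $\X$ itself.

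Finally, $\Rr_\infty^\alpha$ consists of the states reachable from the origin. It is thus mapped into itself by the dynamics and lies in every RPI set containing the origin. This gives (iii).
\end{proof}

\section{The effect of scaling via convex combinations}
\label{sec:main}

Following \cite{SchulzeDarup2016}, define the CSF by
\begin{equation}
\label{eq:csf}
\alpha^\ast:=\sup\,\{\alpha>0 \mid \Rr_\infty^\alpha\subseteq\X\}.
\end{equation}

\begin{thm}[{cf.~\cite[Thm.~6]{SchulzeDarup2016}}]
\label{thm:main}
Under Assums.~\ref{assum:sets} and~\ref{assum:stable}, the following holds for all $\alpha>0$.
\begin{enumerate}
\item[(i)] The CSF is well-defined, with $0<\alpha^\ast<\infty$.
\item[(ii)] Each of the sets $\Pp_{\min}^\alpha$ and $\Pp_{\max}^\alpha$ is empty if and only if $\alpha>\alpha^\ast$.
\item[(iii)] If $\alpha\neq\alpha^\ast$, then every $\epsilon>0$ admits a $\delta>0$ with
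\begin{subequations}
\begin{align}
\label{eq:contMin}
\Pp_{\min}^\alpha&\subseteq\Pp_{\min}^{\alpha+\delta}\subseteq(1+\epsilon)\,\Pp_{\min}^\alpha,\\
\label{eq:contMax}
\Pp_{\max}^{\alpha+\delta}&\subseteq\Pp_{\max}^\alpha\subseteq(1+\epsilon)\,\Pp_{\max}^{\alpha+\delta}.
\end{align}
\end{subequations}
If $\alpha=\alpha^\ast$, then both relations fail for all $\epsilon,\delta>0$.
\item[(iv)] If $\alpha\neq\alpha^\ast$, then $\Pp_{\max}^\alpha=\Ss_k^\alpha$ for some $k\in\N$.
\item[(v)] If $\alpha<\alpha^\ast$, then $\Pp_{\max}^\alpha$ is a C-set.
\item[(vi)] Each of the sets $\partial\Pp_{\min}^\alpha\cap\partial\X$ and $\partial\Pp_{\min}^\alpha\cap\partial\Pp_{\max}^\alpha$ is nonempty if and only if $\alpha=\alpha^\ast$.
\item[(vii)] The set $\partial\Pp_{\max}^\alpha\cap\partial\X$ is nonempty if and only if $\alpha\leq\alpha^\ast$.
\end{enumerate}
\end{thm}

The proof applies the next lemma twice, both times with $b=\alpha^\ast$.

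\begin{lem}
\label{lem:convex}
Let $\X$ be convex, let $a,b\geq0$, and let $t\in[0,1]$. Then
\begin{equation}
\label{eq:convex}
(1-t)\,\Pp_{\max}^a\oplus t\,\Pp_{\max}^b\subseteq\Pp_{\max}^{(1-t)a+tb}.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lem.~\ref{lem:convex}]
Put $c:=(1-t)a+tb$. For $x\in\Pp_{\max}^a$, $y\in\Pp_{\max}^b$, and $d\in\D^\ast$,
\[
A\big((1-t)x+ty\big)+c\,Ed=(1-t)(Ax+a\,Ed)+t\,(Ay+b\,Ed)\in(1-t)\,\Pp_{\max}^a\oplus t\,\Pp_{\max}^b .
\]
The left-hand side of \eqref{eq:convex} lies in $\X$ by convexity, so it is RPI for the scaling $c$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
We use Lem.~\ref{lem:basic} throughout.

\emph{Statement (i).} The set $\Rr_\infty^1$ is bounded and contains a nonzero point, and $\X$ is a bounded neighborhood of the origin. Hence $\alpha\,\Rr_\infty^1\subseteq\X$ holds for all small $\alpha$ and fails for all large $\alpha$.

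\emph{Statement (ii).} Since $\X$ is closed, the supremum in \eqref{eq:csf} is attained. Thus
\begin{equation}
\label{eq:below}
0\in\alpha\,\Rr_\infty^1=\Pp_{\min}^\alpha\subseteq\cl(\Pp_{\min}^\alpha)\subseteq\Pp_{\max}^\alpha\qquad\text{for }\alpha\leq\alpha^\ast .
\end{equation}
For $\alpha>\alpha^\ast$, we have $\Pp_{\min}^\alpha=\emptyset$, that is, no RPI set contains the origin. Then $\Pp_{\max}^\alpha=\emptyset$ as well: with a point $x$, this closed RPI set would contain every $A^kx$ and hence the limit $0$.

This settles the whole theorem for $\alpha>\alpha^\ast$. Indeed, all RPI sets in (iii), (vi), and (vii) are then empty. The nested compact sets $\Ss_k^\alpha$ have empty intersection, so one of them is empty, which gives (iv). From now on, let $\alpha\leq\alpha^\ast$.

\emph{Statement (iii).} For $\alpha=\alpha^\ast$, each of the two relations would place a nonempty set inside an empty one. For $\alpha<\alpha^\ast$, choose
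\begin{equation}
\label{eq:delta}
t:=\frac{\epsilon}{1+\epsilon}\qquad\text{and}\qquad\delta:=\min\{\epsilon\alpha,\;t(\alpha^\ast-\alpha)\}.
\end{equation}
Then $\alpha+\delta<\alpha^\ast$ and $\alpha+\delta\leq(1+\epsilon)\alpha$, so \eqref{eq:contMin} follows from \eqref{eq:below}. Since $0\in\Pp_{\max}^{\alpha^\ast}$, Lem.~\ref{lem:convex} with $a=\alpha$ and $b=\alpha^\ast$ gives
\[
(1-t)\,\Pp_{\max}^\alpha\subseteq\Pp_{\max}^{\alpha+t(\alpha^\ast-\alpha)}\subseteq\Pp_{\max}^{\alpha+\delta}\subseteq\Pp_{\max}^\alpha .
\]
This is \eqref{eq:contMax}, because $1-t=(1+\epsilon)^{-1}$.

\emph{Statement (iv).} Let $\alpha<\alpha^\ast$. The powers of $A$ are bounded, so $\Pp_{\max}^0=\{x \mid A^jx\in\X\text{ for all }j\in\N\}$ is a neighborhood of the origin, and so is $\V:=(1-\alpha/\alpha^\ast)\,\Pp_{\max}^0$. By \eqref{eq:below}, we have $\cl(\Pp_{\min}^\alpha)=(\alpha/\alpha^\ast)\,\cl(\Pp_{\min}^{\alpha^\ast})\subseteq(\alpha/\alpha^\ast)\,\Pp_{\max}^{\alpha^\ast}$. Lemma~\ref{lem:convex} with $a=0$, $b=\alpha^\ast$, and $t=\alpha/\alpha^\ast$ therefore gives
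\begin{equation}
\label{eq:margin}
\V\oplus\cl(\Pp_{\min}^\alpha)\subseteq\Pp_{\max}^\alpha\subseteq\X .
\end{equation}
As $A^j\to0$ and $\X$ is bounded, there is a $k$ with $A^j\X\subseteq\V$ for all $j>k$. For these $j$ and all $x\in\X$, \eqref{eq:margin} yields $A^jx+\Rr_j^\alpha\subseteq\X$. Hence $\Pp_{\max}^\alpha=\Ss_k^\alpha$ by \eqref{eq:Sk}.

\emph{Statement (v).} The compact convex set $\Pp_{\max}^\alpha$ contains $\V$ by \eqref{eq:margin}.

\emph{Statements (vi) and (vii).} For $\alpha<\alpha^\ast$, \eqref{eq:margin} shows that $\cl(\Pp_{\min}^\alpha)\subseteq\inter(\Pp_{\max}^\alpha)\subseteq\inter(\X)$, so both sets in (vi) are empty. All claimed contacts occur at one point. Namely, there is a
\[
p\in\cl(\Pp_{\min}^{\alpha^\ast})\cap\partial\X ,
\]
for otherwise the compact set $\alpha^\ast\cl(\Rr_\infty^1)$ would lie in $\inter(\X)$, and a slightly larger multiple would still fit into $\X$. Since $p\notin\inter(\X)$, it is a boundary point of every subset of $\X$ whose closure contains it. This applies to $\Pp_{\min}^{\alpha^\ast}$ and, for every $\alpha\leq\alpha^\ast$, to $\Pp_{\max}^\alpha\supseteq\Pp_{\max}^{\alpha^\ast}\supseteq\Pp_{\min}^{\alpha^\ast}$.
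\end{proof}

Geometrically, Lem.~\ref{lem:convex} says that the sets $\Pp_{\max}^\alpha$ are the slices of one convex set in $\R^{n+1}$. Its bottom slice, at height $0$, is a neighborhood of the origin, and its top slice, at height $\alpha^\ast$, contains $\cl(\Pp_{\min}^{\alpha^\ast})$. Joining a slice to the point $(0,\alpha^\ast)$ gives \eqref{eq:contMax}, and joining the bottom to the top gives \eqref{eq:margin}. The shorter route loses nothing quantitatively, since \eqref{eq:delta} is the value of $\delta$ found in \cite{SchulzeDarup2016}.

\section{Examples}
\label{sec:examples}

The first example shows that both applications of Lem.~\ref{lem:convex} can be tight.

\begin{exmp}
Let $\X=[-1,1]^2$, $\D^\ast=[-1,1]$,
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad\text{and}\qquad E=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Then $\alpha^\ast=1$ and, for $\alpha\in[0,1]$,
\[
\Pp_{\min}^\alpha=[-\alpha,\alpha]\times\{0\},\qquad \Pp_{\max}^\alpha=[-1,1]\times[\alpha-1,1-\alpha].
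\]
Let $0<\alpha<1$. Here $\V=(1-\alpha)\X$, so the first inclusion in \eqref{eq:margin} is an equality. Moreover, \eqref{eq:contMin} forces $\delta\leq\epsilon\alpha$, and \eqref{eq:contMax} forces $1-\alpha\leq(1+\epsilon)(1-\alpha-\delta)$. The value in \eqref{eq:delta} is thus the largest possible.
\end{exmp}

The second example concerns statement (iv) for $\alpha>\alpha^\ast$. The proof in \cite{SchulzeDarup2016} infers from $\Rr_k^\alpha\nsubseteq\X$ that the Pontryagin difference $\{x \mid x+\Rr_k^\alpha\subseteq\X\}$ is empty. This is correct for sets that are symmetric about the origin, but not in general.

\begin{exmp}
\label{exmp:asym}
Let $A=0.5$, $E=1$, $\X=[-2,10]$, and $\D^\ast=[-1,1]$. Then $\Rr_\infty^1=(-2,2)$ and $\alpha^\ast=1$. For $\alpha=2$, we have $\Rr_k^\alpha\subset(-4,4)$, so the Pontryagin difference contains $[2,6]$ for every $k$. The recursion nevertheless terminates, as the compactness argument guarantees: $\Ss_1^\alpha=[0,10]$, $\Ss_2^\alpha=[4,10]$, and $\Ss_3^\alpha=\emptyset$.
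\end{exmp}

\section{Conclusion}
\label{sec:conclusion}

Under Assums.~\ref{assum:sets} and~\ref{assum:stable}, all seven statements of the critical scaling theorem of \cite{SchulzeDarup2016} follow from compactness and two convex combinations with the maximal RPI set at the CSF. The proof needs no calculus of Pontryagin differences, no outer approximation of the reachable set, and no controllability decomposition. It also covers disturbance sets that have the origin on their boundary.

\appendix

\section{Supplement on the definition of the minimal set}

We justify Rem.~\ref{rem:def}. Let $\I^\alpha$ be the intersection of $\Pp_{\max}^\alpha$ and all nonempty RPI sets for the scaling $\alpha$, as in \cite[Def.~3]{SchulzeDarup2016}.

\begin{lem}
In addition to Assums.~\ref{assum:sets} and~\ref{assum:stable}, let $\D^\ast$ be a C-set and let \eqref{eq:blocks} hold with a controllable pair $(A_{11},E_1)$ of order $r\geq1$.
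\begin{enumerate}
\item[(i)] If $r=n$ or $A_{22}$ is nilpotent, then $\I^\alpha=\Pp_{\min}^\alpha$ for all $\alpha>0$.
\item[(ii)] Otherwise, $\I^\alpha=\emptyset$ for all $\alpha\in(0,\alpha^\ast)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Ll:=\R^r\times\{0\}\subseteq\R^n$. Then $\Rr_\infty^\alpha\subseteq\Ll$ and, by controllability, $\Rr_r^\alpha$ is a neighborhood of the origin within $\Ll$.

(i) For $\alpha>\alpha^\ast$, both sets are empty. For $\alpha\leq\alpha^\ast$, it suffices to show that every nonempty RPI set $\Pp$ contains the origin. Let $x\in\Pp$. The points $-A^kx$ eventually lie in $\Ll$ and tend to zero. For large $k$, we thus have $-A^kx\in\Rr_r^\alpha\subseteq\Rr_k^\alpha$ and so $0\in A^kx+\Rr_k^\alpha\subseteq\Pp$.

(ii) The vectors annihilated by some power of $A_{22}$ form a proper subspace of $\R^{n-r}$. By Thm.~\ref{thm:main}(v), $\Pp_{\max}^\alpha$ therefore contains a point $(x_1,x_2)$ with $A_{22}^kx_2\neq0$ for all $k\in\N$. The states reachable from this point form a nonempty RPI set that is disjoint from $\Ll$, and hence from the nonempty RPI set $\Pp_{\min}^\alpha$.
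\end{proof}

In the first case, Thm.~\ref{thm:main} holds verbatim with $\I^\alpha$ in place of $\Pp_{\min}^\alpha$. In the second case, which includes \cite[Exmp.~2]{SchulzeDarup2016}, statement (ii) of the theorem is false for $\I^\alpha$. There the minimal set has to be read as in \eqref{eq:Pmin}, which is also how that example treats it.

\end{document}
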